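\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lang}{\mathfrak{L}}
\newcommand{\tick}{\checkmark}
\newcommand{\fr}{\operatorname{frac}}

\begin{document}

\title{Short Proofs of Decidability for Timed Opacity with Integer Resets or Discrete-Time Intruders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Qiu, and Yang (2025) identified two settings in which current-location opacity of timed automata is decidable: automata with integer resets, and arbitrary automata whose intruder sees rounded timestamps. In the second setting, opacity means that every rounded secret observation is also a rounded non-secret one. This paper gives short, self-contained proofs of both results. For integer resets, it suffices to sample the automaton every half time unit. For rounded timestamps, we make the unknown rounding threshold the initial value of one extra clock. One line of arithmetic then replaces the digitization theorem, the closed timed region automaton, and the second discretization of the original proof. Both proofs end in the same finite-automaton test, which also corrects how the original algorithms treat time after the last observable event. Their equivalence between opacity and language inclusion is proved as well, by a condensed form of their argument and under the two closure assumptions that it uses implicitly.
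\end{abstract}

\section{Introduction}

A partially observed discrete event system is opaque if an intruder can never be certain that its behavior is secret \cite{review}. For finite automata, this is checked by a subset construction. For timed automata (TA) \cite{AD}, the intruder also sees when events occur, and Cassez \cite{Cassez} showed that opacity is then undecidable. A positive result must therefore restrict either the system or the intruder.

On the side of the system, decidability is known for real-time automata \cite{Wang} and for TA over discrete time \cite{An,Bright,Klein}. An \emph{et al.} \cite{An} also asked exactly which subclasses of TA have decidable opacity. On the side of the intruder, decidability is regained by bounding the time horizon \cite{Ammar} or the number of observations \cite{Bright}.

Deng, Qiu, and Yang \cite{DQY} contributed three results on current-location timed opacity (CLTO).\footnote{All comparisons are with the arXiv text of April 2025. The same authors' 2026 paper, ``New insights into opacity verification in timed discrete-event systems,'' was not consulted.} The first equates decidability of CLTO for a subclass with decidability of language inclusion for that subclass with silent transitions. The second decides CLTO for timed automata with integer resets (IRTA). Its proof augments the automaton, builds regions, and invokes a theorem of Suman \emph{et al.} \cite{IRTA}. The third decides, for all TA, opacity against intruders with discrete-time precision (CLTO-IDTP). This has the longest proof. It builds regions, turns them back into a TA with closed guards, invokes a digitization theorem of Ouaknine and Worrell \cite{OW}, prunes the result by two simulation relations, and discretizes it again.

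Our main contribution is a direct proof of the third result. Rounding a time $t$ with threshold $\lambda$ gives $\lceil t-\lambda\rceil$. This is the number of ticks, before time $t$, of a clock of period one that starts at the value $1-\lambda$. After adding this clock, all thresholds together amount to two initial regions, and the ordinary region automaton already describes the rounded observations. We also prove the second result without regions or an extra clock. Neither proof uses a lemma of \cite{DQY}, \cite{IRTA}, or \cite{OW}, and the one fact needed about regions is proved below.

The ingredients have a history. Reading digitization as measurement by a digital clock goes back to Henzinger \emph{et al.} \cite{HMP}. Altisen \emph{et al.} \cite{ACT} model an observer's digital clock by a ticking TA for monitoring and diagnosis. Andr\'e \emph{et al.} \cite{Buffered} use a ticking clock of fixed phase to study opacity under a related observation model. That IRTA cannot distinguish times within an open unit interval is due to Suman \emph{et al.} \cite{IRTA}; see also \cite{DGS} for half-integer representatives. What we add is the observation that these elementary devices, with the phase left free, suffice for the results of \cite{DQY}.

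Three qualifications are needed.
\begin{itemize}
\item The first result is false for completely arbitrary subclasses. We prove it under the closure assumptions that its original proof uses. Our argument condenses that proof and contains no new idea.
\item The other two results are phrased in \cite{DQY} as the correctness of particular algorithms. As printed, those algorithms can reject opaque systems (Remark~\ref{rem:trailing}). We solve the same decision problems, on all inputs, by a different algorithm.
\item CLTO-IDTP is defined in \cite{DQY} by two conditions that are said to be equivalent. We use the language inclusion, as does the proof there. The other condition is undecidable (Remark~\ref{rem:pointwise}).
\end{itemize}

Section II fixes notation and proves two basic lemmas. Section III treats the characterization and IRTA. Section IV, which is independent of Section III, treats intruders with discrete-time precision. Section V concludes.

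\section{Preliminaries}

We write $\mathbb{N}=\{0,1,\dots\}$ and $\fr(t)=t-\lfloor t\rfloor$, and $\epsilon$ for the empty word. Finite automata (FA) may be nondeterministic. A \emph{timed word} over $\Sigma$ is a sequence $(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ with $\sigma_i\in\Sigma$ and real timestamps $0=t_0\le t_1\le\dots\le t_n$.

\begin{definition}
A \emph{timed automaton} $\A=(\Sigma,L,L_0,L_f,\C,\Delta)$ has finite sets $\Sigma$, $L$, $\C$ of events, locations, and clocks, sets $L_0,L_f\subseteq L$ of initial and accepting locations, and a finite set $\Delta$ of transitions $(l,\sigma,\phi,r,l')$. Here $r\subseteq\C$, and the guard $\phi$ is a conjunction of constraints $c\bowtie k$ with $c\in\C$, $k\in\mathbb{N}$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The largest constant compared with $c$ is $\kappa(c)$, taken to be $0$ if there is none.
\end{definition}

A valuation is a map $v:\C\to\mathbb{R}_{\ge0}$. A \emph{step} from $(l,v)$ waits for a time $d\ge0$, takes a transition $(l,\sigma,\phi,r,l')$ with $v+d\models\phi$, and reaches $(l',[r\mapsto0](v+d))$. A \emph{run} is a finite sequence of consecutive steps. Unless stated otherwise, it starts in $L_0$ with the zero valuation $\mathbf{0}$. Its timed word lists its events with their absolute times.

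For $F\subseteq L$, let $\Lang^F(\A)$ be the set of timed words of runs ending in $F$. The \emph{recognized language} is $\Lang^{L_f}(\A)$. An $\epsilon$-TA may also have transitions labeled $\epsilon$, which are omitted from timed words.

Given observable events $\Sigma_o\subseteq\Sigma$, the projection $P$ deletes the pairs $(\sigma,t)$ with $\sigma\notin\Sigma_o$. Put
\[
O_F=O_F(\A)=P(\Lang^F(\A)).
\]

\begin{definition}
Let $L_s,L_{ns}\subseteq L$ be arbitrary sets of secret and non-secret locations. Then $\A$ satisfies \emph{CLTO} if $O_{L_s}\subseteq O_{L_{ns}}$.
\end{definition}

We describe the regions of Alur and Dill \cite{AD} through automorphisms of time, in the manner of \cite{BL}. A \emph{warp} is an increasing bijection $\pi:\mathbb{R}\to\mathbb{R}$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. It fixes every integer. Some warp maps one finite tuple to another exactly when the tuples have the same integer parts, the same integer entries, and the same ordering of fractional parts. Necessity follows from $\pi(t)=\lfloor t\rfloor+\pi(\fr(t))$, and sufficiency by piecewise linear interpolation on $[0,1]$.

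\begin{definition}
A clock $c$ is \emph{small} in $v$ if $v(c)\le\kappa(c)$. Write $v\cong v'$ if $v$ and $v'$ have the same small clocks and some warp maps $v(c)$ to $v'(c)$ for all small $c$. The classes $[v]$ are the \emph{regions}.

For a set $V$ of valuations, the \emph{region automaton} $\mathcal{R}(\A,V)$ has states $(l,[v])$, of which those with $l\in L_0$ and $v\in V$ are initial. Each step from $(l,v)$ to $(l',v')$ with event $\sigma$ gives a $\sigma$-transition from $(l,[v])$ to $(l',[v'])$.
\end{definition}

By the description of warps, there are finitely many regions, each defined by linear inequalities. Hence the transitions can be computed.

\begin{lemma}[Alur and Dill]\label{lem:region}
A word $w$ leads from an initial state of $\mathcal{R}(\A,V)$ to a state with location $l$ if and only if $w$ is the event sequence of a run of $\A$ from $L_0\times V$ to $l$.
\end{lemma}
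\begin{IEEEproof}
Every run projects to a path. For the converse, by induction it suffices to copy a step from $(l,v)$ to any $(l,v')$ with $v'\cong v$, so that the resulting valuations are equivalent. Let $\pi$ witness $v\cong v'$ and let $d$ be the delay. Put $d'=-\pi(-d)\ge0$. The warp $\pi'(t)=\pi(t-d)+d'$ maps $v(c)+d$ to $v'(c)+d'$ for every $c$ small in $v$. All other clocks stay above their bounds. Since $\pi'$ fixes the integers, $v+d$ and $v'+d'$ satisfy the same guards, are equivalent, and remain equivalent after any reset.
\end{IEEEproof}

Integer timestamps will be written in unary with a fresh symbol $\tick$, the \emph{tick}. The \emph{decoding} $\langle w\rangle$ of $w\in(\Sigma\cup\{\tick\})^*$ stamps each event with the number of ticks before it and deletes the ticks. For instance, $\langle a\tick\tick b\tick\rangle=(a,0)(b,2)$.

Let $H$ be an FA over $\Sigma\cup\{\tick\}$ in which every state carries a location. We write $T_F(H)$ for the set of decodings of words that lead from an initial state to a state with location in $F$. Algorithm~\ref{alg} compares two such sets by the usual subset construction, ignoring trailing ticks.

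\begin{algorithm}[h]
\caption{Opacity Test on an FA with Ticks}\label{alg}
\textbf{Input}: An FA $H$ as above, and $\Sigma_o$, $L_s$, $L_{ns}$.

\textbf{Output}: ``YES'' or ``NO''.
\begin{algorithmic}[1]
\STATE Relabel the events of $\Sigma\setminus\Sigma_o$ by $\epsilon$.
\STATE Build the reachable part of the subset automaton.
\FOR{each subset $X$ that is initial or is the target of a $\Sigma_o$-transition}
\STATE Let $L_X$ be the set of locations reachable in $H$ from $X$ by zero or more $\tick$- and $\epsilon$-transitions.
\STATE If $L_X$ meets $L_s$ but not $L_{ns}$, return ``NO''.
\ENDFOR
\STATE Return ``YES''.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Algorithm~\ref{alg} returns ``YES'' if and only if $P(T_{L_s}(H))\subseteq P(T_{L_{ns}}(H))$.
\end{lemma}
\begin{IEEEproof}
Erasing unobservable events commutes with decoding. Each timed word over $\Sigma_o$ with integer timestamps is $\langle w\rangle$ for exactly one $w$ that does not end in $\tick$, and its encodings are the words $w\tick^k$, $k\ge0$. Hence $\langle w\rangle\in P(T_F(H))$ if and only if $L_X$ meets $F$, where $X$ is the subset reached by $w$. The subsets reached by such words $w$ are exactly those that the algorithm examines.
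\end{IEEEproof}

If $H$ has $N$ states, the running time is at most $2^N$ times a polynomial in the size of $H$.

\section{Subclasses with Decidable Timed Opacity}

This section first relates CLTO to language inclusion and then decides CLTO for IRTA directly.

\subsection{Conditions for Decidable CLTO}

Let $\mathbb{X}$ be a subclass of TA and $\epsilon$-$\mathbb{X}$ the corresponding class with silent transitions. The CLTO problem for $\mathbb{X}$ has input $\A\in\mathbb{X}$, $\Sigma_o$, $L_s$, and $L_{ns}$. The inclusion problem for $\epsilon$-$\mathbb{X}$ compares the recognized languages of two of its members.

For $\epsilon$-TA $\B_1$ and $\B_2$, let $\B_1\uplus\B_2$ place them side by side on disjoint locations, keep the initial locations of both, and write a fresh event $u$ for $\epsilon$. Clocks may be shared or kept apart, by a convention fixed for the class. The proof of \cite[Theorem 1]{DQY} takes two properties for granted.
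\begin{itemize}
\item[(C1)] Relabeling any events of a member of $\mathbb{X}$ by $\epsilon$, and choosing any accepting set, gives a member of $\epsilon$-$\mathbb{X}$.
\item[(C2)] If $\B_1$ and $\B_2$ are in $\epsilon$-$\mathbb{X}$, then $\B_1\uplus\B_2$ is in $\mathbb{X}$.
\end{itemize}
Some assumption is necessary. For the class defined by $L_f=\emptyset$, inclusion is trivial. But CLTO does not depend on $L_f$, so it remains undecidable \cite{Cassez,An}.

\begin{theorem}\label{th:char}
Under (C1) and (C2), CLTO is decidable for $\mathbb{X}$ exactly when inclusion is decidable for $\epsilon$-$\mathbb{X}$.
\end{theorem}
\begin{IEEEproof}
The two problems compare the same pairs of languages, with computable translations. By (C1), each $O_F(\A)$ is recognized by a member of $\epsilon$-$\mathbb{X}$. Conversely, $\B_1\uplus\B_2$ is in $\mathbb{X}$ by (C2), and none of its runs changes component. So if only $u$ is unobservable, $\B_i$ recognizes $O_{F_i}(\B_1\uplus\B_2)$, where $F_i$ is the accepting set of $\B_i$.
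\end{IEEEproof}

These are the reductions of \cite{DQY}. A related equivalence for the class of all TA appears in \cite{Bright}.

\subsection{Deciding CLTO for IRTA}

\begin{definition}[\cite{IRTA}]
A TA is an \emph{IRTA} if every transition that resets a clock has a conjunct of the form $c=k$ in its guard.
\end{definition}

Divide time into the \emph{cells} $\{0\},(0,1),\{1\},(1,2),\dots$, numbered from $0$. The cell of $t$ has number
\[
h(t)=\lfloor t\rfloor+\lceil t\rceil,
\]
and its only multiple of $\frac12$ is $h(t)/2$. We apply $h$ to a timed word by applying it to each timestamp.

\begin{definition}
The \emph{half-step automaton} $\A_{1/2}$ is the FA with states $(l,v)$, where $v(c)\in\{0,\frac12,1,\dots,\kappa(c)+\frac12\}$, and initial states $L_0\times\{\mathbf{0}\}$. A tick adds $\frac12$ to each clock $c$, capped at $\kappa(c)+\frac12$. Each $(l,\sigma,\phi,r,l')\in\Delta$ with $v\models\phi$ gives a $\sigma$-transition from $(l,v)$ to $(l',[r\mapsto0]v)$.
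\end{definition}

\begin{lemma}\label{lem:cell}
For an IRTA, membership of a timed word $\omega$ in $\Lang^F(\A)$ depends only on $h(\omega)$. The same holds for $O_F$.
\end{lemma}
\begin{IEEEproof}
By induction along a run, all resets occur at integer times: a resetting transition tests $c=k$ for a clock that was started or last reset at an integer time. Now move the timestamps within their cells, keeping them nondecreasing. The resets do not move. Each atomic guard compares the current time with an integer, namely a reset time (or $0$) plus a constant, so its truth value is unchanged. This proves the first claim.

For the second, let $\omega\in\Lang^F(\A)$ and let $o$ be a timed word with $h(o)=h(P(\omega))$. Give the observable events of $\omega$ their timestamps from $o$. In each cell containing an observable event, give each unobservable event the new timestamp of the last observable event before it in that cell, or of the first one in the cell if none precedes it. Leave the other cells unchanged. The result is a timed word $\omega'$ with $h(\omega')=h(\omega)$ and $P(\omega')=o$. Hence $o\in O_F$.
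\end{IEEEproof}

\begin{theorem}\label{th:irta}
CLTO is decidable for IRTA: an IRTA $\A$ satisfies it if and only if Algorithm~\ref{alg} returns ``YES'' on $\A_{1/2}$.
\end{theorem}
\begin{IEEEproof}
Capping changes the truth of no guard. So $T_F(\A_{1/2})$ is obtained by taking the words of $\Lang^F(\A)$ whose timestamps are multiples of $\frac12$ and doubling those timestamps. By the first claim of Lemma~\ref{lem:cell}, this set is $h(\Lang^F(\A))$. By Lemma~\ref{lem:test}, the algorithm therefore tests $h(O_{L_s})\subseteq h(O_{L_{ns}})$. By the second claim of Lemma~\ref{lem:cell}, this is equivalent to $O_{L_s}\subseteq O_{L_{ns}}$.
\end{IEEEproof}

\begin{remark}
In an IRTA, all uncapped clocks have the fractional part of the current time. Thus $\A_{1/2}$ has at most $2|L|\prod_{c\in\C}(\kappa(c)+2)$ reachable states, and the procedure runs in doubly exponential time, as does that of \cite{DQY}.
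\end{remark}

\begin{example}\label{ex}
Let $\A$ have one clock $x$, one event $a$, which is observable, and initial location $l_0$. Its transitions are $(l_0,a,x=1,\emptyset,l_1)$ and $(l_0,a,x>1,\emptyset,l_2)$. Take $L_s=\{l_1\}$ and $L_{ns}=\{l_2\}$. In $\A_{1/2}$, the word $\tick\tick a$ reaches a subset with $L_X=\{l_1\}$, so CLTO fails.
\end{example}

\section{Intruders with Discrete-Time Precision}

Now $\A$ is an arbitrary TA. An intruder with threshold $\lambda\in[0,1)$ records a time $t$ as $\lfloor t\rfloor$ if $\fr(t)\le\lambda$, and as $\lceil t\rceil$ otherwise. In both cases the recorded value is $\lceil t-\lambda\rceil$.

Let $\omega^\lambda$ be the result of rounding every timestamp of $\omega$ in this way. The threshold is unknown, so we put $S(\omega)=\{\omega^\lambda\mid\lambda\in[0,1)\}$ and extend $S$ to languages by taking unions. This is the digitization of \cite{HMP}. It commutes with $P$.

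\begin{definition}[\cite{DQY}]\label{def:idtp}
$\A$ satisfies \emph{CLTO-IDTP} if
\[
S(O_{L_s})\subseteq S(O_{L_{ns}}).
\]
\end{definition}

We let the automaton run the intruder's clock itself.

\begin{definition}
The TA $\A^z$ is obtained from $\A$ by adding a fresh clock $z$, conjoining $0<z\le1$ to every guard, and then adding a loop $(l,\tick,z=1,\{z\},l)$ at every location. Let $v_\lambda$ give $z$ the value $1-\lambda$ and all other clocks the value $0$. Define
\[
H_{\A}=\mathcal{R}\bigl(\A^z,\{v_\lambda\mid\lambda\in[0,1)\}\bigr).
\]
\end{definition}

The valuations $v_\lambda$ form two regions, one with $z=1$ and one with $0<z<1$. Hence $H_{\A}$ is computable.

\begin{lemma}\label{lem:main}
$T_F(H_{\A})=S(\Lang^F(\A))$ for every $F\subseteq L$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:region}, $T_F(H_{\A})$ consists of the decoded event sequences of the runs of $\A^z$ that start in $L_0$ with some $v_\lambda$ and end in $F$. In such a run each tick lowers $z$ by exactly one. At time $t$, after $k$ ticks, we thus have $z=1-\lambda+t-k$, and so
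\begin{equation}\label{eq:key}
0<z\le1\quad\Longleftrightarrow\quad k=\lceil t-\lambda\rceil .
\end{equation}
Deleting the ticks and $z$ leaves a run of $\A$ on some $\omega\in\Lang^F(\A)$. By \eqref{eq:key}, the event sequence of the original run decodes to $\omega^\lambda$.

Conversely, take $\lambda\in[0,1)$ and a run of $\A$ on $\omega=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ ending in $F$. Put $k_i=\lceil t_i-\lambda\rceil$, so that $0=k_0\le k_1\le\dots\le k_n$. Start with $v_\lambda$, and before the $i$th event insert ticks at the times $\lambda+j$ for the integers $j$ with $k_{i-1}\le j<k_i$. These times lie in $[t_{i-1},t_i)$. The tick at $\lambda+j$ follows $j$ ticks, so it finds $z=1$. The $i$th event follows $k_i$ ticks, so it finds $0<z\le1$ by \eqref{eq:key}. The other clocks are unaffected. This is a run of $\A^z$ that ends in $F$ and decodes to $\omega^\lambda$.
\end{IEEEproof}

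\begin{theorem}\label{th:idtp}
CLTO-IDTP (Definition~\ref{def:idtp}) is decidable for all TA: $\A$ satisfies it if and only if Algorithm~\ref{alg} returns ``YES'' on $H_{\A}$.
\end{theorem}
\begin{IEEEproof}
Since $P$ and $S$ commute, Lemma~\ref{lem:main} gives $P(T_F(H_{\A}))=S(O_F)$. Apply Lemma~\ref{lem:test}.
\end{IEEEproof}

\begin{remark}
Let $m=|\C|$ and $K=\prod_{c\in\C}(\kappa(c)+1)$. A TA with these parameters has at most $m!\,4^mK$ regions \cite{AD}. Write $M=|L|\,m!\,4^mK$. Since $\kappa(z)=1$, the FA $H_{\A}$ has at most $8(m+1)M$ states. The bound in \cite{DQY} for the FA to be determinized is $KM$ when pruning removes nothing. Both procedures take doubly exponential time, but the exponent in the worst-case bound is now linear in $K$ rather than quadratic.
\end{remark}

\begin{example}
For the TA of Example~\ref{ex}, consider the words of $H_{\A}$ that end in $a$. Only $\tick a$ reaches $l_1$. Every $\tick^ka$ with $k\ge1$ reaches $l_2$, as is seen from $\lambda=\frac12$ and $t=k+\frac14$. Thus CLTO-IDTP holds although CLTO fails.
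\end{example}

The next two remarks justify the form of our statements. The proofs above do not use them.

\begin{remark}\label{rem:trailing}
Algorithms 1 and 2 of \cite{DQY} inspect each subset without first closing it under ticks. Consider an IRTA with a secret initial location $l_0$, a non-secret location $l_1$, and the single transition $(l_0,u,x=1,\emptyset,l_1)$, where $u$ is unobservable. Then $O_{L_s}=O_{L_{ns}}=\{\epsilon\}$, so both opacity properties hold. Yet in both algorithms the initial subset contains only the location $l_0$, and they answer ``NO''. The cause is that a projected timed word does not record time after its last event, a feature called suffix blindness in \cite{ZGR}. Line 4 of Algorithm~\ref{alg} accounts for it.
\end{remark}

\begin{remark}\label{rem:pointwise}
Definition 8 of \cite{DQY} also offers the following condition: for every $o\in O_{L_s}$ there is $o'\in O_{L_{ns}}$ with $S(o)=S(o')$. This condition is equivalent to CLTO, and hence undecidable.

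Clearly CLTO implies it. For the converse, note that $S(o)$ determines the events of $o$ and the following data about its timestamps. The least value of the $i$th stamp is $\lfloor t_i\rfloor$. That stamp is constant exactly when $t_i$ is an integer. Finally, $\fr(t_i)\le\fr(t_j)$ exactly when every member of $S(o)$ whose $i$th stamp exceeds $\lfloor t_i\rfloor$ has its $j$th stamp above $\lfloor t_j\rfloor$. So if $S(o)=S(o')$, some warp maps $o'$ to $o$. A warp maps runs to runs along the same transitions, because each atomic guard has the form $t_i\bowtie t_j+k$. Thus $o'\in O_{L_{ns}}$ implies $o\in O_{L_{ns}}$.
\end{remark}

\section{Conclusion}

Both decidability results of Deng, Qiu, and Yang follow from one subset test on an FA with ticks. For IRTA, the FA samples the system every half unit. For inclusion between rounded observations of an arbitrary TA, it is the region automaton of the system with one extra clock, whose initial value encodes the threshold. The procedures remain doubly exponential. The gain is in the proofs, which no longer need digitization theory, guard closure, simulation relations, or a prior inclusion theorem for IRTA.

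\end{document}
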